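\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Near-Logarithmic Regret for\\
Privacy-Preserving Max--Min Fair Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents who learn a max-min fair assignment of arms, coordinating only through collisions and keeping their reward estimates local. Leshem stated a regret bound of $O(N^3f(\log T)\log T)$ for this problem, for rewards with an unknown bound and an arbitrarily slowly diverging $f$. We give a short proof whose only outside ingredient is Hoeffding's inequality. A single invariant replaces the stability analysis of the warm-started bisection and removes the hypothesis $f(k-1)/f(k)\to1$. A depth-first search, verified by counting, replaces the auction that tests thresholds. This is the only subroutine we change, and it needs repair: with ties broken by arm index, the original auction can take exponentially many bids and cause linear regret.
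\end{abstract}

\section{Introduction}
Users of shared channels or servers often value these resources differently and discover their values only by use. The multi-agent bandit problem models this situation. Each agent repeatedly pulls an arm, and agents on the same arm collide and receive nothing. Under the max-min criterion, the aim is to find the assignment that is best for the worst-off agent.

Leshem~\cite{leshem} proposed an algorithm for this problem in which no agent reports its samples or estimates to another. His main result, Theorem~4.1 of~\cite{leshem}, is a regret bound that is nearly logarithmic in the horizon $T$ and cubic in $N$. This paper gives a simpler, self-contained proof of that bound.

\subsection{Prior work on fair bandit learning}
Bistritz, Baharav, Leshem and Bambos~\cite{myfair,oneforall} introduced the problem and obtained near-logarithmic regret. They search for matchings above a common threshold, announce failure by collisions, and exploit for exponentially growing periods. Their additive constant depends on the absorption time of a Markov chain with exponentially many states. Wang, Zhang and Li~\cite{wang} later obtained logarithmic regret, with a matching lower bound, for a different algorithm based on elimination.

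The closest work is~\cite{leshem}, from which we take the ordering, exploration, bisection and exploitation phases, as well as the concentration argument. That proof has two further components. Four lemmas (3.2--3.5 there) follow the drift of the empirical optimum between epochs, bound the cost of repairing the bisection bracket, and analyze a recursion for its width. The threshold test is an auction, whose convergence is quoted from Naparstek and Leshem~\cite{auction}.

Our test is the classical augmenting-path method~\cite{kuhn} in its depth-first form~\cite{duff}, with Hall's obstruction~\cite{hall} as the certificate of failure. Following an augmenting path by successive evictions is familiar from auctions and from cuckoo hashing~\cite{cuckoo}. What we add is an implementation by collisions in $O(N^3)$ slots.

\subsection{Contributions and limitations}
Both components can be replaced by direct arguments.

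First, the drift of the estimates is irrelevant. If rewards lie in $[0,B]$, the bracket is never wider than $\max\{1,2B\}$, however the estimates move. This one fact bounds both the number of tests and the final accuracy (Lemma~\ref{lem:bisection}).

Second, the test needs no prices. An evicted agent takes an acceptable arm that the current search has not visited, and otherwise returns to its original arm. Each arm then changes hands at most twice per search (Lemma~\ref{lem:test}).

Together these give the explicit bound of~\cite{leshem}, in the same model and without its ratio condition on $f$. (That generality is mentioned in Section~3.2 of~\cite{leshem}, but the theorem and proof there use the condition.) The additive constant is $O(N^2)$ when the other parameters are fixed.

We stress that the theorem is proved with the auction replaced. The bound quoted from~\cite{auction} concerns prices shared by all bidders, while the auction of~\cite{leshem} uses private prices. Appendix~\ref{app:auction} shows that the theorem is false for that auction when ties are broken by arm index. The appendix is not part of the proof, and the proof works for any correct test of $O(N^3)$ slots. As in~\cite{leshem}, privacy means that samples and estimates are never transmitted. Collisions still carry information, and we claim no differential or cryptographic privacy.

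\section{The max-min fair bandit problem}
There are $N\ge2$ agents and $N$ numbered arms, and time is divided into common slots. In each slot an agent pulls one arm or stays silent, as the protocols of~\cite{leshem} also allow. If agent $n$ is alone on arm $m$, it receives a fresh independent sample from a distribution on $[0,B]$ with mean $R_{n,m}$. Colliding and silent agents receive zero. An agent sees only its own reward and whether it collided. For almost surely positive rewards, the former reveals the latter. The agents know $N$, but not $B$, the means, or the horizon.

For an assignment $\pi\in S_N$ put
\[
\rho(\pi)=\min_n R_{n,\pi(n)},\qquad
\rho^*=\max_\pi\rho(\pi),\qquad
\Delta=\rho^*-\max_{\pi:\,\rho(\pi)<\rho^*}\rho(\pi).
\]
We assume that some assignment is suboptimal, so that $\Delta>0$ is defined. A slot costs $\rho^*-\rho(\pi)$ if the agents play an assignment $\pi$, and $\rho^*$ if some agent collides or is silent. Thus every slot costs between $0$ and $B$. The regret $\Reg(T)$ is the total cost of the first $T$ slots, and we bound its expectation. Throughout,
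\[
W=\max\{1,2B\}.
\]

\section{Learning a max-min optimal allocation}\label{sec:algorithm}
Fix $L>0$ and a nondecreasing function $f\ge1$ with $f(k)\to\infty$. The agents first acquire distinct ranks. They then run epochs $k=1,2,\ldots$, each consisting of exploration, matching and exploitation.

We use one signal from~\cite{myfair,leshem}, which we call a \emph{roll call}. Suppose that some agents hold distinct arms and the others hold none. For $m=1,\ldots,N$, arm $m$ is pulled by its holder and by all agents without an arm. A holder collides exactly when some agent has no arm. After these $N$ slots, everyone knows whether all agents hold arms.

\subsection{Agent ordering}
The ordering phase is a version of musical chairs~\cite{chairs}. Each agent starts with a list of all arms. A \emph{trial} has two slots. In the first, holders pull their arms. Every other agent pulls a uniformly random arm from its list, and holds it from then on if there is no collision. In the second, only the agents still without an arm repeat their pulls, and those who now see no collision delete that arm from their lists.

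A roll call follows every $h=\lceil2N\log_2N\rceil$ trials, and ends the phase if everyone holds an arm. An agent's rank is the number of its arm.

\begin{lemma}[Duration of the ordering]\label{lem:ordering}
The length of this phase satisfies $\E T_{\rm ord}=O(N\log N)$.
\end{lemma}
\begin{proof}
A collision on a free arm recurs in the second slot, so free arms are never deleted. Suppose that $u$ agents, and hence $u$ arms, are free. A given free agent picks a free arm with probability at least $u/N$, and each other free agent picks that arm with probability at most $1/u$. So the trial creates a holder with probability at least $(u/N)(1-1/u)^{u-1}\ge u/(eN)$. The expected number of trials needed is therefore at most $\sum_{u=1}^N eN/u\le eN(1+\ln N)$. A block of $h$ trials and its roll call take at most $3h$ slots, so $\E T_{\rm ord}\le3eN(1+\ln N)+3h$.
\end{proof}

\subsection{Exploration phase}
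In epoch $k$ the agents cycle through the arms, each starting at its rank, until every agent has a total of
\[
\ell_k=\lceil Lkf(k)\rceil
\]
exploration samples of every arm. No collisions occur. Let $\hat R_{n,m}(k)\in[0,B]$ be the sample means, and put
\[
\hat\rho_k(\pi)=\min_n\hat R_{n,\pi(n)}(k),\qquad
\hat\rho_k^*=\max_\pi\hat\rho_k(\pi).
\]

\subsection{Matching phase}
A \emph{test} at threshold $\tau$ succeeds if $\tau\le\hat\rho_k^*$ and fails otherwise. All agents learn the outcome. On success, each also learns its own arm in an assignment $\pi$ with $\hat\rho_k(\pi)\ge\tau$. Section~\ref{sec:test} implements this test. The agents use it to update a common bracket $[a,b]$ in three steps.

\begin{enumerate}
\item \emph{Revalidation and repair.} In epoch $1$, test $1,2,4,\ldots$ until a threshold $b$ fails, and let $a$ be the last successful threshold, or $0$ if there is none. In later epochs, put $w=b-a$ and test $a$ and then $b$.
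\begin{itemize}
\item If $b$ succeeds, test $b+d$ for $d=w,2w,4w,\ldots$ until a test fails. The new bracket is $[b,b+d]$.
\item If $a$ fails, test $\max\{0,a-d\}$ for $d=w,2w,4w,\ldots$ until a test succeeds. The new bracket is $[\max\{0,a-d\},a]$.
\end{itemize}
\item \emph{Bisection.} Repeat $\lceil f(k)\rceil$ times: test the midpoint, and let it replace $a$ on success and $b$ on failure.
\item \emph{Padding.} If $b-a<2^{-f(k)}$, enlarge the bracket within $[0,\infty)$ to width $2^{-f(k)}$.
\end{enumerate}
The output $\hat\pi_k$ is the assignment from the last successful test. If there is none, which can happen only in epoch $1$, the agents use their ranks.

\begin{lemma}[Cost and accuracy of the bisection]\label{lem:bisection}
Epoch $k$ uses at most $(6+\log_2W)f(k)$ tests, and
\[
\hat\rho_k(\hat\pi_k)\ge\hat\rho_k^*-W2^{-f(k)}.
\]
\end{lemma}
\begin{proof}
No threshold above $B$ succeeds, so $a\le B$ always. An offset $d$ is therefore doubled only if $d\le B$: an upward search continues only if $b+d\le B$, and a downward search only if $d<a$. (Regard epoch $1$ as an upward search from $0$ with $w=1$.) Hence, if $w\le W$, all offsets are at most $W$, and so is the width after step~1. Steps~2 and~3 preserve this bound. By induction, \emph{every bracket has width at most $W$}.

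By padding and the monotonicity of $f$, the first offset is at least $2^{-f(k)}$. So at most $1+f(k)+\log_2W$ offsets are tried. With the two endpoint tests and the bisection, the total is at most $2f(k)+4+\log_2W\le(6+\log_2W)f(k)$.

Throughout step~2 we have $\hat\rho_k^*<b$, and the current output has empirical value at least $a$. At the end of that step, $b-a\le W2^{-f(k)}$.
\end{proof}

\subsection{Implementing the matching phase}\label{sec:test}
Call arm $m$ \emph{admissible} for agent $n$ if $\hat R_{n,m}(k)\ge\tau$. The test starts with no arms held, runs stages $j=1,\ldots,N$, and ends with a roll call. It reports success if everyone holds an arm.

At the start of stage $j$, each holder records its arm as its \emph{home}. The agent of rank $j$, called the \emph{newcomer}, has no home and becomes the \emph{mover}. An arm is \emph{marked} once a mover has taken it during this stage. The whole search is the following rule.
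\begin{quote}
The mover takes its first unmarked admissible arm. If there is none, it takes its home, or gives up if it is the newcomer. An agent whose arm is taken becomes the next mover.
\end{quote}
The search stops when a free arm is taken or the newcomer gives up. An agent who gives up is silent until the roll call.

One application of the rule takes a \emph{round} of $N+1$ slots. In the first $N$ slots, the mover pulls arms $1,\ldots,N$ in turn, holders who have moved in this stage pull their current arms, and all others are silent. The mover thus collides exactly on the marked arms. In the last slot, all holders pull their arms and the mover pulls the arm it takes, if any. The evicted agent learns of its eviction from the collision. Every action is thus determined by the agent's own data and observations. Stage $j$ is allotted $2j-1$ rounds, which run without a mover once the search has stopped.

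\begin{lemma}[Correctness and duration of a test]\label{lem:test}
The procedure is a correct test and takes at most $2N^3$ slots.
\end{lemma}
\begin{proof}
Its length is $(N+1)\sum_{j=1}^N(2j-1)+N=N^3+N^2+N\le2N^3$.

Until the search of stage $j$ stops, the held arms are exactly the homes, of which there are at most $j-1$. Each home is taken at most twice: once while unmarked, and once by its returning owner, whom nobody can then evict. So the search stops within $2j-1$ rounds.

Agents hold only admissible arms. If no newcomer gives up, every stage adds a holder, and the test correctly reports success with an admissible assignment.

Suppose that a newcomer gives up, so that the test reports failure. At that moment the other participants occupy the homes, so those away from home permute their own homes. Each of them sits on an arm that was marked later than its home. This is impossible for the one whose home was marked last, so all of them are at home. Thus the owner of every marked arm was evicted and has returned, which it does only when all its admissible arms are marked. If $s$ arms are marked, their owners and the newcomer are $s+1$ agents whose admissible arms all lie among these $s$. No admissible assignment exists, and $\tau>\hat\rho_k^*$.
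\end{proof}

\subsection{Exploitation}
Epoch $k$ ends with $2^k$ slots in which the agents play $\hat\pi_k$.

\section{Regret analysis}
\begin{theorem}[Explicit regret bound]\label{thm:main}
Let rewards lie in $[0,B]$, let $\Delta>0$ and $L>0$, and let $f\ge1$ be nondecreasing with $f(k)\to\infty$. Put $K_T=\lceil\log_2(T+1)\rceil$. For every $T\ge1$, the algorithm of Section~\ref{sec:algorithm} satisfies
\[
\E\Reg(T)\le C_0+BNLK_Tf(K_T)+C_{\rm m}(B)\,BN^3K_Tf(K_T),
\]
where $C_{\rm m}(B)=12+2\log_2W$, and $C_0<\infty$ is given by~\eqref{eq:constant} and does not depend on $T$.
\end{theorem}

\subsection{Probability of matching error}
Let $k_0$ be the first $k\ge1$ with $W2^{-f(k)}\le\Delta/2$. Suppose that $k\ge k_0$ and that every estimate $\hat R_{n,m}(k)$ has error less than $\Delta/4$. Then $|\hat\rho_k(\pi)-\rho(\pi)|<\Delta/4$ for every $\pi$, and Lemma~\ref{lem:bisection} gives
\[
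\rho(\hat\pi_k)>\hat\rho_k(\hat\pi_k)-\frac\Delta4
\ge\hat\rho_k^*-\frac{3\Delta}4>\rho^*-\Delta.
\]
By the definition of $\Delta$, the assignment $\hat\pi_k$ is optimal.

Hoeffding's inequality~\cite{hoeffding} states that the average of $\ell$ independent variables in $[0,B]$ deviates from its mean by at least $\delta$ with probability at most $2\exp(-2\ell\delta^2/B^2)$. Taking $\delta=\Delta/4$ and summing over the $N^2$ estimates, we obtain
\begin{equation}\label{eq:error}
\Pr\bigl(\rho(\hat\pi_k)<\rho^*\bigr)\le2N^2e^{-ckf(k)}
\quad\text{for }k\ge k_0,\qquad c=\frac{L\Delta^2}{8B^2}.
\end{equation}

\subsection{Regret computation}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $K=K_T$. Since $2^K>T$, slot $T$ comes before the end of epoch $K$. Exploiting an optimal assignment costs nothing. We charge $B$ for every other slot up to the end of that epoch.
\begin{itemize}
\item Ordering takes $\E T_{\rm ord}$ slots in expectation.
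\item Exploration takes $N\ell_K\le NLKf(K)+N$ slots.
\item Matching takes at most $2N^3(6+\log_2W)Kf(K)$ slots, by Lemmas~\ref{lem:bisection} and~\ref{lem:test}.
\item Exploitation before epoch $k_0$ takes fewer than $2^{k_0}$ slots. In an epoch $k\ge k_0$, the expected number of suboptimal exploitation slots is at most $2^k\cdot2N^2e^{-ckf(k)}$, by~\eqref{eq:error}.
\end{itemize}
Adding these gives the stated bound with
\begin{equation}\label{eq:constant}
C_0=B\Bigl(\E T_{\rm ord}+N+2^{k_0}
+2N^2\sum_{k\ge k_0}\bigl(2e^{-cf(k)}\bigr)^k\Bigr).
\end{equation}
The first term is finite by Lemma~\ref{lem:ordering}, and the series converges because $f(k)\to\infty$.
\end{proof}

\subsection{Concrete schedules and finite constants}
Neither $k_0$ nor the series in~\eqref{eq:constant} depends on $N$. Hence $C_0=O(N^2)$ for fixed $B,\Delta,L,f$, and the whole bound is $O(N^3K_Tf(K_T))$, uniformly in $N$ and $T$.

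For $f(k)=r\log_2(k+1)$ with $r\ge1$, we have $k_0\le(2W/\Delta)^{1/r}$ and regret $O(N^3\log T\log\log T)$. For $f(k)=k^\epsilon$ with $0<\epsilon<1$, we have $k_0=\lceil(\log_2(2W/\Delta))^{1/\epsilon}\rceil$ and regret $O(N^3(\log T)^{1+\epsilon})$. These rates and transients have the orders given in Section~4.4 of~\cite{leshem}.

\section{Conclusion}
The regret bound follows from Hoeffding's inequality and two deterministic facts: the bracket has bounded width, and a depth-first search takes each arm at most twice. Neither fact compares the estimates of different epochs. No stability analysis is therefore needed, and the schedule $f$ need only be nondecreasing and unbounded.

\appendix
\section{Why the auction is replaced}\label{app:auction}
Algorithm~6 of~\cite{leshem} makes $N(N-1)$ passes through the agents in rank order. On its turn, an agent without an arm takes an admissible arm of least price and evicts the holder. Prices start at zero and are private: only the evicted agent raises its price for that arm, by one. In Lemma~7 of~\cite{auction}, by contrast, each bid raises a price that all agents see.

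The rule for ties is not specified in~\cite{leshem}. We take the smallest arm index, so that each agent bids on its admissible arms in cyclic order.

\begin{proposition}
With this rule, the auction can reject a feasible threshold. The algorithm of~\cite{leshem} then has linear expected regret on an instance with $N=19$, $B=2$ and $\Delta=1$.
\end{proposition}
\begin{proof}
Let $N=2q+1$. List the agents by rank as $v_1,u_1,\ldots,v_q,u_q,u_0$, and the arms by index as $x_1,y_1,\ldots,x_q,y_q,x_{q+1}$. Define a graph $G$ by the admissible sets
\[
u_0:\{x_1\},\qquad v_i:\{x_i,y_i\},\qquad
u_i:\{x_i,y_i,x_{i+1}\}\qquad(1\le i\le q).
\]
It has the perfect matching $u_i\mapsto x_{i+1}$, $v_i\mapsto y_i$.

Say that pair $i$ is \emph{at rest} if $u_i$ holds $x_i$ and $v_i$ holds $y_i$. When only one agent lacks an arm, two successive bids by $u_{i-1}$ on $x_i$, starting from rest, force the sequences
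\begin{align*}
&u_{i-1}\to x_i,\quad u_i\to y_i,\quad v_i\to x_i;\\
&u_{i-1}\to x_i,\quad v_i\to y_i,\quad u_i\to x_{i+1},\quad\ldots,\quad u_i\to x_i.
\end{align*}
The dots stand for bids by higher pairs, which end by evicting $u_i$ unless $x_{q+1}$ is taken. Each completed line evicts $u_{i-1}$, and the second returns pair $i$ to rest.

In the first pass, $v_i$ and then $u_i$ take $x_i$, and finally $u_0$ evicts $u_1$. In the second, each $v_i$ takes $y_i$, and $u_1$ evicts $v_1$. Now only $v_1$ lacks an arm, pairs $2,\ldots,q$ are at rest, and pair $1$ is two bids into the first line. The displayed pattern therefore holds until $x_{q+1}$ is taken, and $u_i$ bids on $x_{i+1}$ once for every two bids of $u_{i-1}$ on $x_i$. So $x_{q+1}$ stays free until $u_0$ has bid $2^q$ times. For $q=9$ this requires $512$ passes, but there are only $19\cdot18=342$. The auction rejects $G$.

Now let the rewards equal $2$ on the edges of $G$ and $1$ elsewhere, so that $\rho^*=2$ and $\Delta=1$. (Section~2 of~\cite{leshem} states that continuity of the rewards is not required.) By symmetry, the ranking above occurs with probability $1/N!$. In that event every threshold above $1$ is rejected. At thresholds up to $1$ the graph is complete, and pass $j$ leaves arm $j$ with the agent of rank $N+1-j$. Agent $u_q$ then receives $y_1$, whose reward is $1$. Every exploitation slot costs $1$, and the expected regret is linear in $T$.
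\end{proof}

If ties are instead broken uniformly at random, the same run on $G$ has positive probability. The unconditional guarantee of Lemma~3.6 of~\cite{leshem} therefore fails for that rule too.

\end{document}
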